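# A Nonlinear Speed Limit for Stalled Chaos Control with Imprecise Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stalled Predictive Feedback Control stabilizes saddle orbits of period $p$ at an asymptotic rate that does not deteriorate as $p$ grows. We show that this rate can fail to govern the time needed to gain control from a random initial state. We consider smooth invertible maps with a mixing, uniformly hyperbolic attractor that has one unstable direction, and runs confined to a compact part of its basin. Every gain, including the unit gain of a stalled step, carries an independent, uniformly distributed relative error of amplitude $\sigma$. Under a curvature condition on the invariant manifolds there is $c>0$ with the following property. For all small tolerances $\varepsilon\ge e^{-cp}$ and $\varepsilon^c\le\sigma\le1/2$, reducing the residual to $\varepsilon$ takes more than $\varepsilon^{-c}$ steps with probability at least $1-\varepsilon^c$. This holds for all gains and stalling parameters and for every rule that adapts them between rounds, even one that knows the map. The curvature condition holds for all such attractors of analytic diffeomorphisms of the plane, and in any dimension after a typical small change of coordinates. It cannot be dropped: if the stable manifolds are flat, a tuned rule controls a fixed fraction of initial states in $O(p\log(1/\varepsilon))$ steps despite errors of up to ten percent.

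> A controller that is switched on at an arbitrary moment must first bring the system near a periodic orbit. Only then do the eigenvalues of the controlled orbit matter. Interrupting, or stalling, Predictive Feedback Control improves these eigenvalues greatly, yet simulated convergence times keep growing with the period.
>
> Here we identify an obstruction that eigenvalues cannot detect. The scheme moves along straight lines, while the states that follow a long orbit form a very thin and usually curved tube. For curved hyperbolic attractors with one unstable direction, and gains with random errors that may be exponentially small, we prove that no adaptation between rounds avoids a transient that is exponentially long in the period. Two systems with identical multipliers can therefore differ exponentially in the time it takes to control them.

## I. Introduction

Chaos control turns unstable periodic orbits of a chaotic attractor into stable ones [1]. Predictive Feedback Control (PFC) [2, 3] does so with a single gain, which multiplies the difference between the present state and the state predicted one period ahead. It is closely related to the stabilizing transformations used to detect periodic orbits [4]. When such a scheme steers a device, for instance a walking robot [5], the relevant measure of performance is the time from switching it on to convergence.

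For long periods PFC converges slowly. Bick, Kolodziejski, and Timme [6, 7] showed that inserting uncontrolled steps removes this defect at the linear level. In their two-dimensional examples, Stalled Predictive Feedback Control (SPFC) has an asymptotic speed that is independent of the period. Their simulations from random initial states showed something else: convergence was faster than for PFC, but the times still grew with the period. They named transients among the causes and went on to tune the gain adaptively. This leaves a basic question. Can better parameters, or better adaptation, make the nonlinear scheme as fast as its linearization?

We give a negative answer for uniformly hyperbolic attractors with one unstable direction and curved invariant manifolds, when all gains carry small random errors. Linear theory predicts that a tolerance $\varepsilon$ is reached in $O(\log(1/\varepsilon))$ steps. We prove that a power of $1/\varepsilon$ is needed, down to tolerances that are exponentially small in the period. The fast asymptotic phase is thus preceded by an exponentially long transient. The rule may choose the gain and the stalling parameters anew in every round, with full knowledge of the map. The errors alone do not cause the slowdown, since for flat stable manifolds polynomial time suffices with the same errors.

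Section II fixes the setting. Section III proves the lower bound and describes its geometric origin. Section IV shows that typical attractors are curved, treats the flat case, and relates the results to earlier work. We close with the limitations of the theorem.

## II. Preliminaries

### A. Hyperbolic attractors

Let $U\subset\mathbb R^N$ be open, $N\ge2$, and let $f:U\to U$ be a $C^\infty$ diffeomorphism onto its image. Write $f_t$ for its $t$th iterate. By a *hyperbolic attractor* we mean a compact, attracting, topologically mixing, uniformly hyperbolic set $A$ whose unstable bundle is one-dimensional. The Plykin attractor and the Smale–Williams solenoid are examples [8].

Fix any compact neighborhood $K$ of $A$ in its basin, and a compact forward invariant neighborhood $K'$ of $K$ in the basin. Constants $C$, and those implied by $O(\cdot)$, depend only on $f$, $K$ and $K'$ unless stated otherwise. They may change from line to line. The length of an arc $I$ is $|I|$. We use the following standard facts [8–11], which hold with suitable constants $1<\lambda<L$ and $r_0>0$.

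**Fact 1.** On $K'$ we have $L^{-1}|x-x'|\le|f(x)-f(x')|\le L|x-x'|$.

**Fact 2 (unstable curves).** The set $A$ is a union of injectively immersed unstable curves of infinite length. Their arc length parametrizations $\gamma_a$, with $\gamma_a(0)=a\in A$, have uniformly bounded derivatives of each order. Up to orientation, $\gamma_a|_{[-1,1]}$ is Hölder continuous in $a$ in the uniform norm. Every unstable arc satisfies $|f_t(I)|\ge C^{-1}\lambda^t|I|$. If $|f_t(I)|\le2$, the derivative of $f_t$ along $I$ varies by a factor of at most $1+C|f_t(I)|$.

**Fact 3 (stable leaves).** The stable manifolds foliate the basin by smooth hypersurfaces. In $K'$, the map $f_t$ contracts local leaves by a factor $C\lambda^{-t}$. The foliation and its tangent planes are $C^1$, because the bunching condition of [10, Sec. 4] is automatic for one unstable direction. Each ball of radius $r_0$ centered in $K$ lies in $K'$ and carries a Lipschitz unit normal field $\nu$ of the leaves. It also carries a $C^1$ projection $\pi$ along stable manifolds into an unstable curve. Identifying that curve with $\mathbb R$ by arc length, we have

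$$\nabla\pi=J\nu,\quad C^{-1}\le J\le C,\qquad |f_t(z)-f_t(\pi z)|\le C\lambda^{-t}.\tag{1}$$

Near $z\in K$, the leaf through $z$ is a graph over its tangent plane. Let $\Psi_z(x)$ be the signed height of $x$ above this graph, measured along $\nu(z)$. The functions $\Psi_z$ are defined on balls of a fixed radius and have uniformly bounded derivatives of each order. Up to sign they are Lipschitz in $z$ in the uniform norm.

The interpolation inequality $\|\cdot\|_{C^k}^2\le C_k\|\cdot\|_{C^0}\|\cdot\|_{C^{2k}}$ shows that the $k$-jets of $\gamma_a$ and $\Psi_z$ are Hölder continuous in the base point, with an exponent $\vartheta>0$ independent of $k$.

A *random initial state* $z_0$ is distributed either uniformly on $K$ or according to the natural (SRB) measure of $A$. The second choice models control that is switched on at an arbitrary time.

**Fact 4 (recurrence).** The natural measure is bounded by a constant times a mixture of uniform distributions on unstable arcs of length one. For each ball $B$ centered in $A$,

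$$\liminf_{p\to\infty}\mathbb P\big(z_0\in B,\ f_p(z_0)\in B\big)>0.$$

If $z$ is close enough to $A$ and $|f_p(z)-z|$ is small enough, there is $x^*=f_p(x^*)\in A$ with $|f_t(z)-f_t(x^*)|\le C|f_p(z)-z|$ for $0\le t\le p$.

### B. Stalled control with imprecise gains

Fix a period $p$, and put $F=f_p$ and $R=F-\mathrm{id}$. We call $R(z)$ the *residual* of $z$. PFC iterates $g_\mu=\mathrm{id}+\mu R$, where $\mu$ is the *gain*. Since $g_1=F$, a step with gain one is uncontrolled and is called a *stall*. SPFC iterates $F^{\circ n}\circ g_\mu^{\circ m}$, and the adaptive versions in [7] update $\mu$ after each such iteration.

**Definition II.1.** Let $0\le\sigma\le1/2$, and let $\xi_0,\xi_1,\dots$ be uniform on $[-1,1]$, independent of each other and of the random initial state $z_0$. A *rule* chooses each gain $\mu_j\in\mathbb R$ as a measurable function of $z_0,\xi_0,\dots,\xi_{j-1}$. Its *run* is

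$$z_{j+1}=z_j+(1+\sigma\xi_j)\,\mu_jR(z_j).\tag{2}$$

The run is abandoned if it leaves $K$. The *convergence time* $T_\varepsilon$ is the first $j$ with $z_0,\dots,z_j\in K$ and $|R(z_j)|\le\varepsilon$. It is infinite if there is no such $j$.

An *SPFC rule* is a rule whose steps come in *rounds*. A round consists of any number of control steps with a common gain, followed by at least one stall. The control steps of a round may also go on forever.

A rule may depend on $f$, $p$, $\sigma$ and $\varepsilon$ in any way, and its computations are not counted. SPFC rules include PFC with constant gain, SPFC with arbitrary $(\mu,m,n)$, and every adaptation of these parameters that keeps $n\ge1$. Any fixed point of $F$ is an acceptable target.

**Remark II.2.** The errors in (2) leave all fixed points of $F$ in place, and small errors preserve the period-independent asymptotic speed. Let $x^*=F(x^*)\in A$ have unstable multiplier $\Lambda$, so that $C^{-1}\lambda^p\le|\Lambda|\le L^p$. Take $\mu=1/(1-\Lambda)$ and $n=1$. The linearization of one round has norm at most $2|\Lambda|\sigma^m$ on the unstable direction and at most $(1+C/|\Lambda|)^m(\sigma+C\lambda^{-p})$ on the stable subspace. If $\sigma=e^{-bp}$ and $m$ is a fixed integer larger than $(\log L)/b$, both bounds tend to zero exponentially in $p$.

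**Remark II.3.** A statement about all rules needs some imprecision. Stable manifolds of periodic points are dense in the basin. With $\sigma=0$, a rule that knows $f$ could pick a gain that places the next state exactly on one of them, and then only stall.

## III. Speed Limit of Stalled Predictive Feedback Control

We first show that a short random segment is spread out by the dynamics, whatever its direction. It follows that a stall almost always lands at a point from which the next control phase fails.

### A. Curved attractors

**Definition III.1.** The attractor $A$ is *curved on $K$* if, for all unit vectors $v$, all $z\in K$ and all $a\in A$, each of the functions

$$s\mapsto\Psi_z(z+sv),\qquad s\mapsto\langle v,\gamma_a(s)\rangle\tag{3}$$

has a nonzero derivative of some positive order at $s=0$.

In other words, no line has contact of infinite order with a stable leaf, and no hyperplane has contact of infinite order with an unstable curve. Inflection points are allowed.

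We assume this condition in Sections III A–C. By compactness there is $k\ge2$ such that each function in (3) has a derivative of order between $1$ and $k$ with modulus at least $1/C$ at $s=0$. Put $\omega=1/(2k^2)$.

We need two classical sublevel estimates [12, 13].

- If $|\phi^{(i)}|\ge c_0$ on an interval, then $\{|\phi|\le\delta\}$ has measure at most $C_i(\delta/c_0)^{1/i}$.
- A polynomial $P$ of degree at most $k$ satisfies $|P|<\theta\max|P|$ on at most a fraction $C_k\theta^{1/k}$ of an interval, the maximum being taken over that interval.

**Lemma III.2.** *Let $I$ be an unstable arc with $|f_t(I)|\ge1$, let $H$ be an affine hyperplane, and let $\delta>0$. The fraction of points $a\in I$ with $\operatorname{dist}(f_t(a),H)\le\delta$ is at most $C\delta^{1/k}$.*

*Proof.* We may assume $\delta\le1$. Cut $f_t(I)$ into arcs with lengths in $[1,2]$. Each splits into a bounded number of pieces on which one fixed derivative of the signed distance to $H$, of order between $1$ and $k$, has modulus at least $1/C$. By the first sublevel estimate, the part of each arc within $\delta$ of $H$ has length at most $C\delta^{1/k}$. The distortion bound in Fact 2 transfers this proportion to the preimage of the arc. ∎

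A straight segment may be tangent to the stable leaves. The next lemma is the only step of the lower bound that uses their curvature.

**Lemma III.3.** *There is $l_0>0$ with the following property. Let $S$ be a straight segment of length $l\le l_0$ that meets $K$, and suppose that $\lambda^t\ge l^{-k-1}$ and $l\le\delta\le1$. For every affine hyperplane $H$, the fraction of points $x\in S$ with $\operatorname{dist}(f_t(x),H)\le\delta$ is at most $C\delta^\omega$.*

*Proof.* Parametrize $S$ by $z(s)=z+sv$, where $z\in K$, $|v|=1$, and $s$ ranges over an interval of length $l$ containing $0$. Put $\psi(s)=\Psi_z(z(s))$. Let $P$ be the Taylor polynomial of $\psi'$ of degree $k-1$ at $0$, and let $M$ be the maximum of $|P|$ on the interval.

Curvedness and the equivalence of norms on polynomials give $M\ge l^{k-1}/C$. Hence

$$\psi'=P+O(l^k)=P+O(lM),\qquad \psi=O(lM).$$

The gradient of $\Psi_z$ is constant along lines parallel to $\nu(z)$. At the point $z(s)-\psi(s)\nu(z)$, which lies on the leaf through $z$, it is a multiple $h(s)\in[1,2]$ of the unit normal. Since $\nu$ is Lipschitz,

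$$\psi'(s)=h(s)\langle\nu(z(s)),v\rangle+O(|\psi(s)|).$$

By (1), the function $\phi(s)=\pi(z(s))$ therefore satisfies

$$\phi'(s)=\frac{J(z(s))}{h(s)}\big(P(s)+O(lM)\big).\tag{4}$$

In particular, $\pi(S)$ lies in an unstable arc $I$ with $Ml\le|I|\le CMl$. For small $l_0$ we have $|f_t(I)|\ge\lambda^tl^k/C\ge1$, and the distance in (1) is at most $\delta$. Every point that we have to count thus projects into

$$E=\{a\in I:\operatorname{dist}(f_t(a),H)\le2\delta\}.$$

Lemma III.2 bounds the measure of $E$ by $C\delta^{1/k}Ml$.

Let $\theta=\delta^{1/(2k)}\ge l^{1/2}$. The set $G=\{|P|\ge\theta M\}$ consists of at most $2k$ intervals, and its complement has measure at most $C\theta^{1/k}l$. By (4), for small $l_0$, the function $\phi$ is monotone on each of these intervals, with $|\phi'|\ge\theta M/C$. Hence $G\cap\phi^{-1}(E)$ has measure at most $C\delta^{1/k}l/\theta$. The required fraction is at most $C\theta^{1/k}+C\delta^{1/k}/\theta\le C\delta^\omega$. ∎

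### B. Long and short steps

Define

$$\eta=\frac{\log\lambda}{4\log L}<\frac14,\qquad c=\min\Big\{\frac{\eta\omega}{16},\ \frac{\log\lambda}{3k+4}\Big\}.$$

Let $e^{-cp}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small constant, and set

$$\tau=\varepsilon^{-c},\qquad\beta=\varepsilon^{\eta/4},\qquad q=\Big\lfloor\frac{\log(1/\varepsilon)}{4\log L}\Big\rfloor.$$

The number $\tau$ is the time horizon, and we assume $1/\tau\le\sigma\le1/2$. Since $\lambda^p\ge\varepsilon^{-3k-4}$ and $\lambda^q\ge\varepsilon^{-\eta}/\lambda$, these choices give

$$\beta\ge\varepsilon^{1/16},\quad L^q\le\varepsilon^{-1/4},\quad\lambda^{p-q}\ge\varepsilon^{-3k-3},\quad\lambda^q\beta^2\tau^{-4}\ge\varepsilon^{-\eta/4}/\lambda.\tag{5}$$

Call step $j$ *long* if $|\mu_j|\ge\varepsilon$ and *short* otherwise. The only property of the rule that we use is

$$|\mu_i|\le\tau|\mu_j|\quad\text{whenever }i,j\text{ lie in one block of consecutive short steps.}\tag{6}$$

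SPFC rules satisfy (6). Indeed, stalls are long, so the gain is constant in each block.

**Definition III.4.** A point $x\in K$ is *exceptional* if at least one of the following holds.

- (E1) $|\langle\nu(x),R(x)\rangle|\le\beta$.
- (E2) There is $x'\in K'$ with $|f_q(x')-x|\le2\varepsilon^{1/2}$ and $|f_{p-q}(x)-x'|\le2\beta$.

Condition (E1) says that the residual has a small component across the stable leaf. Condition (E2) says that, $q$ iterations before the end of the period, the orbit of $x$ is already near an orbit that returns close to $x$.

**Lemma III.5.** *Let $x$ be a random initial state, or let it be uniform on a straight segment of length at least $\varepsilon^3$. The probability that $x$ is an exceptional point of $K$ is at most $C\beta^\omega$.*

*Proof.* Cut the segment into pieces with lengths in $[\varepsilon^3,2\varepsilon^3]$, and consider a piece that contains a point $x_0\in K$. If a point $x$ of this piece satisfies (E1), then

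$$|\langle\nu(x_0),F(x)-x_0\rangle|\le\beta+C\varepsilon^3\le2\beta.$$

Thus $F(x)$ lies within $2\beta$ of a hyperplane that depends only on the piece.

Let $x'$ and $x''$ be witnesses of (E2) for two points of the piece. Fact 1 and (5) give

$$|x'-x''|\le L^q(4\varepsilon^{1/2}+2\varepsilon^3)\le6\varepsilon^{1/4}\le\beta.$$

Thus (E2) forces $f_{p-q}(x)$ into a fixed ball of radius $3\beta$, and so within $3\beta$ of a fixed hyperplane. By (5), Lemma III.3 applies with $\delta=3\beta$ at both times $p$ and $p-q$. This proves the claim for segments.

The uniform distribution on $K$ is bounded by a constant times that on a cube, which is a mixture of uniform distributions on segments. For the natural measure, cut the arcs of Fact 4 into pieces as above and use Lemma III.2 in place of Lemma III.3. ∎

Short steps now face a dichotomy. A small gain cannot change enough of the orbit to close it. A large gain can, but then its error scrambles the prediction at every step.

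**Lemma III.6.** *Assume (6). Condition on the run up to a time $i\le\tau$, and suppose that $x=z_i\in K$ is not exceptional. The probability that a state with residual at most $\varepsilon$ is reached from $x$ by time $\tau$, using short steps only, is at most $C\tau\beta^{1/k}$.*

*Proof.* We have $|R(x)|>\beta>\varepsilon$. We may assume that step $i$ is short. We may also assume $\mu=|\mu_i|>0$, since otherwise (6) shows that the state does not move during the block.

Let $D$ be the diameter of $K'$. Each step of the block has length at most $2D\tau\mu$. Up to time $\tau$, and for all values of the errors, the block therefore stays in the closed ball $B$ around $x$ of radius

$$\rho=2D\tau^2\mu\le\varepsilon^{1/2}.$$

The unstable arc $I=\pi(B)$ has length at most $C\rho$.

*Case 1: $|f_{p-q}(I)|\le\beta$.* Let $z\in B$ and $x'=f_{p-q}(z)$. By (1) and (5),

$$|f_{p-q}(x)-x'|\le\beta+C\lambda^{-(p-q)}\le2\beta.$$

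If $|R(z)|\le\varepsilon$, then also $|f_q(x')-x|=|F(z)-x|\le\varepsilon+\rho\le2\varepsilon^{1/2}$. This would give (E2). Hence no point of $B$ meets the tolerance.

*Case 2: $|f_{p-q}(I)|>\beta$.* Let $t\le p-q$ be the first time with $|f_t(I)|>\beta$. Since $|I|\le\beta$, we have $|f_t(I)|\le L\beta\le2$. Fact 2 gives, for every subarc $I'\subset I$,

$$|F(I')|\ge C^{-1}\lambda^{p-t}|f_t(I')|\ge C^{-1}\lambda^q\beta\,\frac{|I'|}{|I|}.\tag{7}$$

Put $w(z)=\langle\nu(x),F(z)-x\rangle$. Since (E1) fails, $|w(x)|>\beta$. Suppose that a state $z_j$ of the block has $|w(z_j)|>\beta$. For all $z\in B$,

$$\langle\nu(z),R(z_j)\rangle=w(z_j)+O(\varepsilon^{1/2}).$$

The left side thus has the sign of $w(z_j)$ and agrees with it up to a factor of two. In particular, $|R(z_j)|\ge\beta/2>\varepsilon$.

Suppose further that step $j$ is short and $j+1\le\tau$. By (1) and (2), the derivative of $\pi(z_{j+1})$ with respect to $\xi_j$ has constant sign and modulus comparable to $\sigma|\mu_jw(z_j)|$. Given the past, $\pi(z_{j+1})$ therefore has density at most $C/|I'|$ on an arc $I'\subset I$ with

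$$|I'|\ge C^{-1}\sigma|\mu_j|\beta\ge C^{-1}\tau^{-2}\mu\beta\ge C^{-1}\tau^{-4}\beta\,|I|.$$

By (5) and (7), $|F(I')|\ge1$. If $|w(z_{j+1})|\le\beta$, then $F(\pi z_{j+1})$ lies within $2\beta$ of the hyperplane through $x$ normal to $\nu(x)$. By Lemma III.2 this has conditional probability at most $C\beta^{1/k}$.

The tolerance cannot be met while $|w|>\beta$. Summing over at most $\tau$ steps proves the lemma. ∎

### C. The lower bound

**Theorem III.7.** *Let $A$ be a hyperbolic attractor with one unstable direction, as in Section II A, that is curved on $K$. There are $c,\varepsilon_0>0$ such that for every period $p$, all $\varepsilon$ and $\sigma$ with*

$$e^{-cp}\le\varepsilon\le\varepsilon_0,\qquad\varepsilon^c\le\sigma\le\tfrac12,$$

*and every SPFC rule, the run (2) from a random initial state satisfies*

$$\mathbb P\big(T_\varepsilon\le\varepsilon^{-c}\big)\le\varepsilon^c.$$

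*The same holds for every rule that satisfies (6) with $\tau=\varepsilon^{-c}$.*

*Proof.* Call a state *fresh* if it is $z_0$ or the result of a long step. A long step taken before time $T_\varepsilon$ makes the next state, given the past, uniform on a segment of length

$$2\sigma|\mu_j||R(z_j)|\ge\varepsilon^3.$$

By Lemma III.5, the probability that some fresh state with index at most $\min(\tau,T_\varepsilon)$ is exceptional is at most $C\tau\beta^\omega$.

Suppose that $T_\varepsilon\le\tau$ and that none of these states is exceptional. Then the tolerance is reached by short steps from the last of them. By Lemma III.6, summed over the possible indices of that state, this has probability at most $C\tau^2\beta^{1/k}$. Altogether,

$$\mathbb P(T_\varepsilon\le\tau)\le C\tau^2\beta^\omega=C\varepsilon^{\eta\omega/4-2c}\le C\varepsilon^{2c}\le\varepsilon^c.\qquad∎$$

Taking $\varepsilon=e^{-cp}$ and using that $T_\varepsilon$ is monotone in $\varepsilon$ gives the following.

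**Corollary III.8.** *Let $A$ be as in Theorem III.7 and put $b=c^2$. For all large $p$, all $\sigma\in[e^{-bp},1/2]$, all $\varepsilon\le e^{-cp}$, and every SPFC rule,*

$$\mathbb P\big(T_\varepsilon\le e^{bp}\big)\le e^{-bp}.$$

For $\sigma=e^{-bp}$, Remark II.2 shows that every fixed point of $F$ in $A$ can be stabilized locally at a period-independent speed. The corollary shows that the transient is nevertheless exponentially long.

**Remark III.9.** The bound does not come from abandoning runs. A constant gain that linearly stabilizes an orbit under exact SPFC satisfies $|\mu|<2/|\Lambda-1|<\varepsilon$. Within the horizon, a block of such steps moves the state by at most $\varepsilon^{1/2}$, and a stall lands within $C(\lambda^{-p}+\sigma)$ of $A$. For such gains and small $\sigma$, a run started on $A$ stays in $K$ up to time $\tau$.

### D. A geometric interpretation

The mechanism is already visible without errors. Let $x^*=F(x^*)\in A$ have unstable multiplier $\Lambda$. Write $\Psi=\Psi_{x^*}$ and

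$$d(z)=|z-x^*|,\qquad y(z)=\Lambda\Psi(z),\qquad\|z\|=d(z)+|y(z)|.$$

The *tube* $\mathcal T_r=\{\|z\|\le r\}$ consists of states that follow the orbit of $x^*$ for one period. It has length of order $r$ and width of order $r/|\Lambda|$.

**Lemma III.10.** *For small $r$ and large $p$, uniformly in $x^*$, every $z\in\mathcal T_r$ satisfies*

$$|\Psi(F(z))-y(z)|\le\tfrac1{20}|y(z)|,\qquad d(F(z))\le C|y(z)|+C\lambda^{-p}d(z).\tag{8}$$

*Moreover, for $|t|\le2$,*

$$\Psi(z+tR(z))=(1-t)\Psi(z)+t\,\Psi(F(z))-t(1-t)\,Q,\tag{9}$$

*where $Q=\frac12D^2\Psi(\zeta)(R(z),R(z))$ for a point $\zeta$ with $d(\zeta)\le C\|z\|$.*

*Proof.* Let $\hat z$ be the point where the local leaf through $z$ meets the local unstable curve of $x^*$, and let $u(z)$ be the signed arc length from $x^*$ to $\hat z$. The functions $u$ and $\Psi$ vanish on the same hypersurface. Their gradients are bounded, bounded away from zero, and equicontinuous, uniformly in $x^*$. On a ball of radius $O(r)$ around $x^*$ we therefore have $\Psi=J_*(1+o(1))u$ as $r\to0$, where $C^{-1}\le|J_*|\le C$.

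It follows that $|\Lambda u(z)|\le Cr$. By Fact 2, the point $F(\hat z)$ has coordinate $\Lambda u(z)(1+O(r))$. The point $F(z)$ lies on the local leaf of $F(\hat z)$, at distance at most $C\lambda^{-p}d(z)$. This proves (8). Equation (9) is the error formula for linear interpolation of $t\mapsto\Psi(z+tR(z))$ at $0$ and $1$. ∎

Control steps stop moving the state across the leaves when the residual is tangent to them. The subsequent stall then jumps along a tangent, and misses a curved leaf by an amount of order $d(z)^2$. The next proposition makes this precise.

**Proposition III.11.** *For every $\varkappa>0$ there is $r>0$ such that the following holds for large $p$. Let $z\in\mathcal T_{r/2}$ satisfy $d(z)\ge|\Lambda|^{-1/2}$ and $|Q_0|\ge\varkappa\,d(z)^2$, where*

$$Q_0=\tfrac12D^2\Psi(x^*)(z-x^*,z-x^*).$$

*Let $\mu=-1/\Lambda$ and $2\log_2|\Lambda|\le m\le|\Lambda|^{1/3}$. Then the exact map $F\circ g_\mu^{\circ m}$ sends $z$ out of $\mathcal T_r$.*

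*Proof.* Put $x_j=g_\mu^{\circ j}(z)$, $y_j=y(x_j)$ and $d=d(z)$. As long as $x_j\in\mathcal T_r$, equation (9) gives

$$y_{j+1}=(1-\mu)y_j-\Psi(F(x_j))+(1-\mu)Q.\tag{10}$$

By (8), $|y_{j+1}|\le|y_j|/10+Cr^2$, and each step has length at most $Cr/|\Lambda|$. For small $r$ and large $p$, all of $x_0,\dots,x_m$ thus lie in $\mathcal T_r$. Their distance from $z$ is $O(|\Lambda|^{-2/3})$, which is $o(d)$ as $p\to\infty$.

By (8) again, $R(x_j)=-(z-x^*)+O(|y_j|)+o(d)$. Consequently

$$|Q-Q_0|\le Cr(d^2+|y_j|)+o(d^2).$$

If $r$ is small in terms of $\varkappa$ and $p$ is large, (10) yields

$$|y_{j+1}-Q_0|\le\tfrac1{10}(|y_j|+|Q_0|)\le\tfrac1{10}|y_j-Q_0|+\tfrac15|Q_0|.$$

Since $10^{-m}\le\Lambda^{-2}=o(|Q_0|)$, we obtain $|y_m-Q_0|\le|Q_0|/4$. Now (8) gives $|y(F(x_m))|\ge|\Lambda Q_0|/2\ge\varkappa/2$, which exceeds $r$ for small $r$. ∎

For these parameters, all eigenvalues of the controlled map at $x^*$ are exponentially small. Still, the first stall ejects the state unless it was already within $|\Lambda|^{-1/2}$ of its target. In Theorem III.7, the errors ensure that an ejected state has no better prospects than a random one.

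## IV. Convergence Time for Chaotic Maps

### A. Typical attractors are curved

In the plane, analyticity alone implies the curvature condition.

**Proposition IV.1.** *A hyperbolic attractor of a real-analytic diffeomorphism of $\mathbb R^2$ is curved on every compact neighborhood $K$ in its basin.*

*Proof.* The stable and unstable manifolds are connected, analytically immersed curves. If one of them has contact of infinite order with a line, it lies in that line. By mixing, each of them meets $A$ in a dense subset, so $A$ would lie in the line as well. But a bounded part of a line contains no injectively immersed curve of infinite length. This contradicts Fact 2. ∎

In higher dimensions the condition holds in typical coordinates. The proof follows the covering argument of Sauer, Yorke, and Casdagli [14]. We restrict $f$ to the interior of $K'$.

**Proposition IV.2.** *Let $A$ be any hyperbolic attractor as in Section II A, and let $k>2N/\vartheta$. For Lebesgue almost every sufficiently small polynomial map $P:\mathbb R^N\to\mathbb R^N$ of degree at most $k$, and $\Phi=\mathrm{id}+P$, the attractor $\Phi(A)$ of $\Phi\circ f\circ\Phi^{-1}$ is curved on $\Phi(K)$.*

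*Proof.* Constants may depend on $k$ here. For $z\in K$, $a\in A$ and unit vectors $v$, consider

$$s\mapsto\Psi_z\big(\Phi^{-1}(\Phi(z)+sv)\big),\qquad s\mapsto\langle v,\Phi(\gamma_a(s))\rangle.$$

For either function let $\Theta(P)\in\mathbb R^k$ be the vector of derivatives of orders $1,\dots,k$ at $0$. It suffices to show that, for almost every small $P$, none of these vectors vanishes.

Let $1\le i\le k$ and differentiate at $P=0$. The direction $x\mapsto\langle x-z,v\rangle^i\nu(z)$ changes the first function by $-s^i$. The direction $x\mapsto\langle x-a,\gamma_a'(0)\rangle^iv$ changes the second by $s^i+O(s^{i+1})$. Hence each $D\Theta(0)$ has a uniformly bounded right inverse. The second derivatives of the maps $\Theta$ are uniformly bounded. On a fixed small ball of polynomials, each $\Theta$ is therefore uniformly bi-Lipschitz on a family of parallel $k$-planes. Fubini's theorem gives

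$$\operatorname{vol}\{P:|\Theta(P)|\le\delta\}\le C\delta^k.$$

The number $|\Theta(P)|$ is $\vartheta$-Hölder in the index $(z,v)$ or $(a,v)$, uniformly in $P$. The index sets are bounded in $\mathbb R^{2N}$, so they have $\delta^{1/\vartheta}$-nets with at most $C\delta^{-2N/\vartheta}$ points. If some $\Theta(P)$ vanishes, then $|\Theta(P)|\le C\delta$ for an index in the net. The set of such $P$ has volume at most $C\delta^{k-2N/\vartheta}$. Let $\delta\to0$. ∎

Theorem III.7 and Corollary III.8 apply to all the attractors in these two propositions.

### B. Flat stable manifolds

If the leaves are flat, the term $Q$ in (9) vanishes and a stall keeps the state in its tube.

**Theorem IV.3.** *Let $A$ be a hyperbolic attractor as in Section II A. Suppose that, in some ball centered in $A$, the local stable leaves are pieces of hyperplanes. There is $\delta_0>0$ such that for every large $p$ some SPFC rule satisfies*

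$$\mathbb P\big(T_\varepsilon\le Cp\log(1/\varepsilon)\big)\ge\delta_0$$

*for all $0\le\sigma\le1/10$ and $0<\varepsilon\le1/2$. With probability at least $\delta_0$, its run converges to a fixed point of $f_p$.*

*Proof.* Choose $r$ small, and let $B$ be a concentric ball of radius $r'\ll r$. By Fact 4, the event that $z_0$ and $F(z_0)$ both lie in $B$ has probability at least some $\delta_0>0$ for large $p$. On this event the orbit of $z_0$ stays within $Cr'$ of that of some $x^*=F(x^*)\in A$ for $p$ iterations.

The same is true of the projection $\hat z_0$ from the proof of Lemma III.10. Short unstable arcs are comparable to their chords and grow by at most a factor $L$ per iteration. By induction, the arc from $x^*$ to $\hat z_0$ keeps length at most $Cr'$ up to time $p$. Fact 2 then gives $|y(z_0)|\le Cr'$. Thus $z_0\in\mathcal T_{r/2}$ if $r'$ is small enough.

In every round let the rule use

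$$\mu=-1/\Lambda,\qquad m=\lceil2\log_2|\Lambda|\rceil\le Cp,\qquad n=1.$$

For small $r$ the tube lies in $K$, and $Q=0$ in (9). A control step has $t=-(1+\sigma\xi)/\Lambda$. By (8) and (9) it at least halves $|y|$, and it moves the state by at most $C\|z\|/|\Lambda|$. For large $p$ the $m$ control steps therefore stay in $\mathcal T_r$ and end at a state with

$$\|z_m\|\le2\|z_0\|,\qquad|y(z_m)|\le\Lambda^{-2}\|z_0\|.$$

The stall has $|t-1|\le1/10$. By (8) and (9),

$$|y(z_{m+1})|\le\frac{3\|z_0\|}{|\Lambda|},\qquad d(z_{m+1})\le\tfrac1{10}d(z_m)+2d(F(z_m))\le\big(\tfrac15+C\lambda^{-p}\big)\|z_0\|.$$

Each round thus at least halves $\|z\|$, whatever the errors are. Since $|R(z)|\le C\|z\|$, the tolerance is met after $O(\log(1/\varepsilon))$ rounds. ∎

The stable leaves of the standard solenoid in $\mathbb R^3$ are planar meridian discs. Combining Theorem IV.3 with Proposition IV.2 and Corollary III.8 gives the following.

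**Corollary IV.4.** *There are two smoothly conjugate solenoids in $\mathbb R^3$, hence with identical multipliers, and constants $b,c>0$ such that the following holds for large $p$, with $\sigma=e^{-bp}$ and $\varepsilon=e^{-cp}$. For the first, some SPFC rule has $T_\varepsilon=O(p^2)$ with probability bounded away from zero. For the second, every SPFC rule has $T_\varepsilon>e^{bp}$ with probability at least $1-e^{-bp}$.*

### C. Relation to earlier results

The analytical results on stalling in [6, 7] concern the linearization, and Theorem III.7 is consistent with them. For adaptive PFC at a fixed period, [15] bounds the probability of convergence from below. For a generalized predictive scheme applied to the tent map, [16] proves that solutions stay bounded and leaves the global behavior for other maps open. Random gains in prediction-based control appear in [17], where noise is studied as a means of stabilization. We know of no earlier lower bound on the nonlinear convergence time of SPFC.

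The contrast between a power law and a logarithm is familiar from the method of Ott, Grebogi, and Yorke. Waiting for the trajectory to enter a small control region takes a power of its inverse size [1], whereas targeting with a model takes logarithmic time [18]. Under the hypotheses of Theorem III.7, SPFC stays on the power law side even when the rule knows the model. The closest geometric precedent is the work of Miller and Yorke [19] on Newton's method. They found that basins of long saddle orbits shrink with the unstable multiplier while containing a piece of the stable manifold.

Analyzing an algorithm under small random perturbations follows the idea of smoothed analysis [20], used here for a lower bound. Growth of curves under bounded distortion, as in Lemma III.2, is a standard tool of hyperbolic dynamics.

## V. Discussion

We have shown that stalling, which removes the linear speed limit of PFC, meets a second, nonlinear one. On curved hyperbolic attractors with one unstable direction, and with slightly imprecise gains, no choice of parameters and no adaptation between rounds prevents an exponentially long transient. The obstruction lies in the shape of the stable manifolds in the coordinates in which feedback is applied. By Corollary IV.4, no criterion based on multipliers alone can predict the convergence time. The choice of controlled variables is therefore a design parameter in its own right.

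The theorem has definite limits. It uses errors in the stalls as well as in the control steps. For the exact scheme with constant parameters we have proved only the ejection mechanism of Proposition III.11, and a global lower bound remains open. Uniform hyperbolicity is also essential to the proof. For the Hénon map and the neuromodule simulated in [7], our results suggest an explanation of the observed growth but do not prove it. The exponent $c$ has not been optimized.

Attractors with several unstable directions are not covered, although for them even the linear speed is limited when the multipliers are well separated. If an orbit with unstable multipliers $\Lambda_1,\Lambda_2$ is linearly stabilized, then $|\mu|<2/|\Lambda_1-1|$. The spectral radius per step is then at least

$$|1+\mu(\Lambda_2-1)|\ge1-2\,\frac{|\Lambda_2-1|}{|\Lambda_1-1|}.$$

Finally, the proof shows what a faster scheme must do on curved attractors under the same errors. It must vary its small gains over an exponentially wide range between long steps, violating (6), or use updates that are not of the form (2).
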